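\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Disturbance Estimation Through Singular Gains:\\ The Generic Dimension Threshold and Minimax Noise Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Disturbance observers usually require the disturbance gain to have full rank or to satisfy an excitation condition. When the gain depends on the state, excitation is decided by the unknown disturbance, which may steer the system to where it cannot be seen. This paper determines when generic dynamics prevent this, and how accurately the disturbance can then be estimated. We consider smooth control-affine systems on a ball, with $n$ measured states, $m$ known inputs and $p\le n$ disturbances. If $n\ge 2p+m-1$, an open dense set of systems is persistently excited along every trajectory with bounded measurable inputs. For these systems, an explicit history-stack observer recovers Lipschitz disturbances with an error that is H\"older in the noise bound $\eps$. If $n<2p+m-1$, no estimator works on a nonempty open set of systems. In the first case, almost every system has an integer $k\le\lceil p/(n-m-2p+2)\rceil$ such that the minimax error on short records is of exact order $\eps^{s/(s+k+1)}$, provided the inputs have $s\ge\max\{1,k-1\}$ bounded derivatives. The observer attains this rate, and every $k$ from zero to the stated bound occurs on an open set of systems. The optimal exponent for $s<k-1$ is left open.
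\end{abstract}

\section{Introduction}

\IEEEPARstart{U}{nknown} forces, faults and rates enter many dynamic systems as inputs, and much of robust control relies on estimating them online. The main observer designs are surveyed in~\cite{chen}. If the state is measured and the disturbance gain has full column rank, the task reduces to differentiation. For inputs with $s$ bounded derivatives and noise bounded by $\eps$, the best accuracy is then of order $\eps^{s/(s+1)}$~\cite{levant}.

A state-dependent gain, however, may lose rank. Zhang, Liu, Liu, Qiu and Buss~\cite{zhang} drew attention to this problem in epidemic, population and robot models. They proposed an observer based on concurrent learning~\cite{chowdhary}, which stores past samples in history stacks. They proved ultimate boundedness of its error under a matrix inequality on the stack, in place of persistent excitation (PE). Other recent designs for weak excitation also start from a hypothesis on the regressor, such as excitation on an interval~\cite{saoud} or on a subspace~\cite{ogri}.

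For a disturbance gain, such a hypothesis is hard to justify in advance. The gain is evaluated along the state, and the state is driven by the disturbance and the controller. Either of them may hold the system in the singular set. Two questions therefore precede any design. When do the dynamics themselves rule this out? How much accuracy is lost by passing through the singular set?

Several lines of work are relevant. Left invertibility~\cite{hirschorn} and local unknown-input observability~\cite{martinelli} have rank-based characterizations, which do not give noise bounds at singular points. Gauthier and Kupka~\cite{gk} proved generic observability with more outputs than known inputs. Busvelle and Gauthier~\cite{bg} proved that three outputs generically identify one unknown function of the state in an uncontrolled system. Closest to our setting, Chitour, Jean and Tr\'elat~\cite{cjt} used jet transversality to study the motion of generic control-affine systems inside the set where their vector fields are dependent. The qualitative fact that trajectories do not dwell in the singular set is of the same kind as their result. Our estimates in terms of window length and noise level go beyond it. Slower minimax rates are known for regression with a prescribed degenerate design~\cite{gaiffas}, and have been studied for singular sampling in state observation~\cite{baranowski}. Here the degeneracy is selected by the unknown signal, and its worst order has to be determined.

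This paper answers both questions for generic smooth systems whose full state is measured and stays in a ball. There are $n$ states, $m$ known inputs and $p\le n$ disturbances.
\begin{itemize}
\item First, PE along all trajectories is generic if and only if $n\ge2p+m-1$. In that case it holds on arbitrarily short windows, with a polynomial bound, for all bounded measurable inputs. Otherwise there is an open set of systems on which no estimator works.
\item Second, when $n\ge2p+m-1$, we determine the minimax noise rate of almost every system on short records. It is $\eps^{s/(s+k^*+1)}$, where $k^*$ is the largest order of contact of a trajectory with the singular set and the inputs have $s\ge\max\{1,k^*-1\}$ bounded derivatives. The generic values of $k^*$ are exactly $0,1,\dots,\lceil p/(n-m-2p+2)\rceil$.
\item Third, an explicit history-stack observer attains this rate. For Lipschitz disturbances and merely measurable controls it still has a H\"older error bound, with an exponent that we do not claim is optimal.
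\end{itemize}

Section~\ref{sec:pre} states the problem and Section~\ref{sec:main} gives the results. Section~\ref{sec:case} treats two examples, including the epidemic model of~\cite{zhang}. Section~\ref{sec:con} concludes, and the Appendix contains the proofs.

\textit{Notations:} $\|\cdot\|$ is the Euclidean or induced norm, and $\adj$ is the adjugate. For $G\in\R^{n\times p}$, $\Delta(G)$ is the vector of its $p\times p$ minors, so $\|\Delta(G)\|^2=\det(G^\top G)$. Positive constants $c,C$ may change from line to line. They may depend on the system and the signal class, but not on the trajectory, the window length or $\eps$. We set $\dist(z,\emptyset)=1$.

\section{Preliminaries}\label{sec:pre}

\subsection{Problem Formulation}

Consider
\begin{equation}\label{eq:sys}
\dot x=f(x)+E(x)u+G(x)d,\qquad y=x+\nu,
\end{equation}
with $x\in\R^n$, known input $u\in\R^m$, $m\ge0$, and disturbance $d\in\R^p$, $1\le p\le n$. The \emph{system} $\Sigma=(f,E,G)$ is $C^\infty$ on $\R^n$. The noise is arbitrary subject to $\|\nu(t)\|\le\eps$ for all $t$.

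Fix a closed ball $\Omega$ centered at the origin and a bound $R>0$. A \emph{trajectory} is a solution that stays in $\Omega$ and has measurable inputs with $\|u\|,\|d\|\le R$. It is of \emph{class $s\ge1$} if $u,d\in W^{s,\infty}$ and all their derivatives up to order $s$ have norm at most $R$. For a record length $T_0>0$, the minimax error is
\begin{equation}
\mathcal E_s(\eps)=\inf_{\hat d}\,\sup\,\|\hat d(y,u)-d(0)\| .
\end{equation}
The supremum is over all trajectories of class $s$ on $[-T_0,0]$ and all noises. The infimum is over all functions of the record.

The results depend on two integers,
\begin{equation}
b=n-m-2p+2,\qquad \mu=\lceil p/b\rceil\quad(\text{when }b\ge1).
\end{equation}
Systems carry the topology of uniform convergence on $\Omega$ of all derivatives. For $b\ge1$, a property holds for \emph{almost every} system if, for every $\Sigma$, it holds for $\Sigma+P$ for Lebesgue-almost every polynomial triple $P$ of degree at most $\mu$. This is a form of prevalence~\cite{hsy}, and it implies density.

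\subsection{Excitation and Contact Order}

The \emph{singular set} is $\{x:\Delta(G(x))=0\}$. On a window $\mathcal I=[t-T,t]$ of a trajectory, put
\begin{equation}
\delta(\tau)=\Delta(G(x(\tau))),\qquad H=\max_{\tau\in\mathcal I}\|\delta(\tau)\|.
\end{equation}
PE means a uniform positive lower bound on $\int_{\mathcal I}G^\top G\,\mathrm d\tau$ over windows of a fixed length.

Let $b\ge1$ and write $v=(u,d)$. An \emph{admissible jet} is a tuple $a=(x_0,v_0,\dots,v_{\mu-1})$ with $x_0\in\Omega$, $v_j=(u_j,d_j)$ and $\|u_j\|,\|d_j\|\le R$. These tuples form a compact product of balls $\mathcal A$. Each $a$ defines the input $\sum_jv_jt^j/j!$ and a local solution $x_a$ starting at $x_0$. Let
\[
\Phi_j(a)=\frac{\mathrm d^j}{\mathrm dt^j}\Delta(G(x_a(t)))\Big|_{t=0},\qquad 0\le j\le\mu .
\]
The smooth function $\Phi_j$ depends only on $x_0,v_0,\dots,v_{j-1}$, and for $j\ge1$ it is affine in $v_{j-1}$. The \emph{contact order} of $a$ is the least $j$ with $\Phi_j(a)\ne0$, or $\infty$ if there is none. Its maximum over $\mathcal A$ is denoted by $k^*$. Thus $k^*=0$ is the classical assumption that $G$ has full column rank on $\Omega$.

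\section{Main Results}\label{sec:main}

We first determine when excitation is automatic. We then construct an observer and show that its rate cannot be improved.

\subsection{The Dimension Threshold}

\begin{theorem}\label{th:1}
(a) Let $n\ge2p+m-1$. There are an integer $N=N(n,m,p)\ge1$ and an open dense set $\mathscr G$, containing almost every system, with the following property. Each $\Sigma\in\mathscr G$ has $k^*\le\mu$, and on every window of length $T\le1$ of every trajectory,
\begin{equation}\label{eq:pe}
H\ge cT^N,\qquad \int_{\mathcal I}G(x)^\top G(x)\,\mathrm d\tau\succeq cT^{3N}I .
\end{equation}

(b) Let $n<2p+m-1$. There is a nonempty open set of systems, each having a constant trajectory $(x^*,u^*,d^*)$ with $\|d^*\|<R$ and a vector $e\ne0$ with $G(x^*)e=0$. For all small $\theta$, the disturbances $d^*$ and $d^*+\theta e$ then give the same data forever. Hence PE fails and no estimator converges on all trajectories, even without noise.
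\end{theorem}
\begin{proof}
See Appendices~\ref{ap:jets}--\ref{ap:1}.
\end{proof}

\begin{remark}
The threshold can be anticipated by a count. Staying in the singular set imposes $n-p+1$ conditions. On that set, only $m+p-1$ input directions move the state. Each further order of contact therefore costs $b=(n-p+1)-(m+p-1)$ dimensions, out of the $p-1$ dimensions of the singular set. The proof must also cover higher losses of rank and inputs that cannot be differentiated.
\end{remark}

\begin{remark}
Part (a) covers every closed loop whose state stays in $\Omega$ and whose inputs are bounded by $R$. No probing signal is used, and no such feedback can destroy the excitation.
\end{remark}

\subsection{A History-Stack Observer}

The observer has three parameters: the window length $T$ and integers $q,s\ge1$, with $\eps^{1/q}\le T\le1$. Divide $\mathcal I$ into $\lceil T\eps^{-1/q}\rceil$ equal cells. On each cell, store $q+1$ equally spaced samples of $y$, including the endpoints, and interpolate them by a polynomial of degree at most $q$. This gives a continuous curve $\bar x$. Define
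\begin{align*}
L&=G(\bar x), & \zeta&=\dot{\bar x}-f(\bar x)-E(\bar x)u,\\
D&=\det(L^\top L), & M&=\adj(L^\top L)L^\top ,
\end{align*}
and let $\varphi(\tau)=(1,\sigma,\dots,\sigma^{s-1})^\top$ with $\sigma=(\tau-t)/T$. The two stacks and the estimate are
\begin{equation}\label{eq:obs}
S=\int_{\mathcal I}D\varphi\varphi^\top\mathrm d\tau,\qquad
X=\int_{\mathcal I}M\zeta\varphi^\top\mathrm d\tau,\qquad
\hat d(t)=XS^{-1}\varphi(t).
\end{equation}
If $S$ is singular, set $\hat d(t)=0$.

\begin{theorem}\label{th:2}
Let $b\ge1$ and let $\eps$ be sufficiently small.

(a) Let $\Sigma\in\mathscr G$. Choose $q=s=1$ and $T=\eps^{1/(3N+1)}$. On every trajectory whose disturbance is $R$-Lipschitz,
\[
\|\hat d(t)-d(t)\|\le C\eps^{1/(3N+1)} .
\]

(b) Let $k$ be an integer with $k^*\le k\le\min\{\mu,s+1\}$. Choose $q=\max\{k,1\}$ and $T=\eps^{1/(s+k+1)}$. On every trajectory of class $s$,
\[
\|\hat d(t)-d(t)\|\le C\eps^{s/(s+k+1)} .
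\]
Both bounds hold as soon as one window of data is available.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:2}.
\end{proof}

\begin{remark}
Multiplication by an adjugate is the mixing step of dynamic regressor extension and mixing~\cite{drem}. Here it ensures that the approximation error of $d$ and the stack $S$ carry the same weight $D$. Drift in the strongly measured directions is then not amplified by the weak ones. The gain itself is never inverted. If $s\ge\mu-1$, the choice $k=\mu$ works throughout $\mathscr G$ without computing $k^*$.
\end{remark}

\subsection{The Minimax Rates}

\begin{theorem}\label{th:3}
Let $n\ge2p+m-1$.

(a) Almost every system has $k^*\le\mu$ and satisfies the following for all sufficiently short record lengths $T_0$. For every $s\ge\max\{1,k^*-1\}$ and all sufficiently small $\eps$,
\begin{equation}\label{eq:rate}
c\,\eps^{s/(s+k^*+1)}\le\mathcal E_s(\eps)\le C\,\eps^{s/(s+k^*+1)} .
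\end{equation}
The lower bound holds for every $s\ge1$. The upper bound holds for every $T_0$ and is attained by~\eqref{eq:obs}.

(b) For each $k\in\{0,1,\dots,\mu\}$, there is a nonempty open set of systems with $k^*=k$ for which the conclusions of (a) hold.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:3}.
\end{proof}

\begin{remark}
For $s\ge\mu-1$, the best exponent valid for generic systems is thus exactly
\[
\frac{s}{s+1+\lceil p/(n-m-2p+2)\rceil}.
\]
It equals $s/(s+p+1)$ at the threshold and $s/(s+2)$ once $n\ge3p+m-2$. It never reaches the full-rank value $s/(s+1)$, because rank loss persists on an open set of systems in every dimension.
\end{remark}

\begin{remark}
For Lipschitz inputs, \eqref{eq:rate} covers almost every system when $p\le2b$, and in particular when $p\le2$. When $s<k^*-1$, Theorems~\ref{th:2}(a) and~\ref{th:3}(a) give polynomial upper and lower bounds, which we do not show to match.
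\end{remark}

\section{Case Studies}\label{sec:case}

\subsection{Three States and Two Disturbances}

Take $n=3$, $p=2$ and $m=0$, so that $b=1$ and $\mu=2$. The model built in Appendix~\ref{ap:3} for $k=2$ is
\[
\dot x_1=d_1,\qquad \dot x_2=x_3+x_1d_2,\qquad \dot x_3=1+x_2d_2 .
\]
Its gain is singular on the $x_3$-axis. The trajectory $(0,t^2/2,t)$ touches this axis to second order, and no disturbance gives a higher order. For Lipschitz disturbances and short records, the minimax error of this system and of all its small perturbations is of order $\eps^{1/4}$. The full-rank rate would be $\eps^{1/2}$.

\subsection{The Networked Epidemic Model}

A structured model need not be generic. For polynomial models, the proof of Theorem~\ref{th:1} gives a criterion that applies in every dimension.

\begin{proposition}\label{pr:1}
Let $f,E,G$ be polynomial, let $\Omega$ be any compact semialgebraic set, and let $(u,d)$ range over a compact box. Suppose no trajectory with analytic state and inputs stays in the singular set on an open interval. Then \eqref{eq:pe} and the conclusion of Theorem~\ref{th:2}(a) hold, with $N$ depending on the model.
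\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:escape} with $z=x$, $Q=\Omega$, $Z_0$ the singular set in $\Omega$, and $A=\emptyset$. With (F2), this gives $H\ge cT^N$. The proofs of the other two claims use only this bound.
\end{proof}

The epidemic model in~\cite{zhang} is
\[
\dot x=(I-\diag x)W(\diag x)d-(\diag x)u,
\]
with infection rates $d$ and curing rates $u$. Assume that $W$ is nonnegative, irreducible and invertible, and that the rates lie in a compact box with positive entries. Let $\Omega=\{x\in[0,1]^n:\sum_ix_i\ge\underline x\}$ with $\underline x>0$.

Here $\det G=\det W\prod_ix_i(1-x_i)$, so an analytic singular trajectory has $x_i\equiv1$ or $x_i\equiv0$ for some $i$. The first case is impossible, since it gives $\dot x_i=-u_i<0$. The second forces $x_j\equiv0$ whenever $w_{ij}>0$. By irreducibility $x\equiv0$, which lies outside $\Omega$. Proposition~\ref{pr:1} therefore applies. At the disease-free equilibrium, in contrast, $G=0$ and the data say nothing about $d$. Under these assumptions, that equilibrium is the only obstruction.

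\section{Conclusion}\label{sec:con}

For generic smooth systems with measured state in a ball, no excitation hypothesis is needed exactly when $n\ge2p+m-1$. In that range, and for sufficiently smooth inputs, the order of contact with the singular set determines the minimax noise rate on short records. An explicit history-stack observer attains it. The main open question is whether rapidly oscillating inputs can worsen the exponent in \eqref{eq:rate} when $s<k^*-1$.

\section*{Appendix: Proofs}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

We use the following standard facts; see~\cite{bcr} for (F1)--(F2) and~\cite{gp} for (F4).
\begin{itemize}
\item[(F1)] Semialgebraic sets are stable under Boolean operations, projection and closure. They admit finite partitions into analytic manifolds, compatible with finitely many given semialgebraic subsets. Projections do not raise dimension, the usual fiber dimension bound holds, and $\dim(\overline Z\setminus Z)<\dim Z$ for $Z\neq\emptyset$. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on an analytic manifold is analytic on a nonempty open subset.
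\item[(F2)] If $g,h$ are continuous semialgebraic functions on a compact set and $g^{-1}(0)\subset h^{-1}(0)$, then $|h|\le C|g|^\rho$ for some $\rho>0$ (the \L ojasiewicz inequality).
\item[(F3)] Let $\Psi$ be a submersion at $a$, and let $U$ be a small compact neighborhood of $a$. Every continuous map sufficiently close to $\Psi$ on $U$ covers a fixed neighborhood of $\Psi(a)$. This follows from Brouwer's theorem.
\item[(F4)] If a smooth map $(P,a)\mapsto\Psi(P,a)$ is a submersion on an open set, then on that set $\Psi(P,\cdot)$ is transversal to a given submanifold for almost every $P$.
\item[(F5)] On an interval of length $T$, and for $0\le j\le k$, $\|g^{(j)}\|_\infty\le C(T^{-j}\|g\|_\infty+T^{k-j}\|g^{(k)}\|_\infty)$.
\end{itemize}

\subsection{Degenerate Jets}\label{ap:jets}

Assume $b\ge1$. Let $\mathcal J$ be the space of polynomial triples of degree at most $\mu$. Let $j\Sigma(x)\in\mathcal J$ be the Taylor polynomial of $\Sigma(x+\cdot)$ at zero. Call $(f,E,G)\in\mathcal J$ \emph{degenerate} if there are polynomial curves $\gamma,u,d$, with $\gamma(0)=0$, $\deg\gamma\le\mu$ and $\deg u,\deg d<\mu$, such that
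\begin{equation}\label{eq:deg}
\dot\gamma=f(\gamma)+E(\gamma)u+G(\gamma)d\pmod{t^\mu},\qquad
\Delta(G(\gamma))=0\pmod{t^{\mu+1}} .
\end{equation}
The degenerate triples form a semialgebraic set $\mathcal B$.

Let $\mathbb T=\R[t]/(t^{\mu+1})$. We will use the following observation twice.
\begin{itemize}
\item[(O)] If $\gamma$ is smooth and $\dot\gamma(0)\ne0$, every element of $\mathbb T$ equals $g(\gamma(t))$ for some polynomial $g$ of degree at most $\mu$.
\end{itemize}
Indeed, choose an affine function $l$ such that $l(\gamma(t))$ has a simple zero at $t=0$. The powers $l(\gamma)^0,\dots,l(\gamma)^\mu$ form a basis of $\mathbb T$.

We also use the Smith form, as in the study of arcs on determinantal varieties~\cite{docampo}. Under $\Gamma\mapsto U\Gamma V$, with $U,V$ invertible over $\mathbb T$, each $\Gamma\in\mathbb T^{n\times p}$ is equivalent to a matrix $\Lambda$ with diagonal $t^{\lambda_1},\dots,t^{\lambda_p}$ and zeros elsewhere, where $0\le\lambda_j\le\mu+1$. So there are finitely many orbits, each a semialgebraic manifold. The maximal minors of $\Gamma$ generate the ideal $(t^{|\lambda|})$, where $|\lambda|=\sum_j\lambda_j$.

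\begin{lemma}\label{lem:codim}
The set $\mathcal B$ has codimension at least $n+1$ in $\mathcal J$.
\end{lemma}
\begin{proof}
Suppose first that \eqref{eq:deg} holds with $\dot\gamma(0)=0$. Then $G(0)$ has rank at most $p-1$, which has codimension $n-p+1$. Moreover, $f(0)$ lies in the range of $[E(0),G(0)]$, whose dimension is at most $m+p-1$. The total codimension is at least $(n-p+1)+(n-m-p+1)=n+b$.

For the remaining case, let $\mathcal K$ be the set of pairs $(\Gamma,w)\in\mathbb T^{n\times p}\times(\R[t]/(t^\mu))^n$ such that $\Delta(\Gamma)=0$ and $w$ lies in the range of $\Gamma$ modulo $t^\mu$. The first condition says that $|\lambda|\ge\mu+1$.

The tangent space of the orbit at $\Lambda$ consists of the matrices $U_1\Lambda+\Lambda V_1$. In such a matrix, entry $(j,j)$ and all entries $(i,j)$ with $i>p$ are divisible by $t^{\lambda_j}$. The orbit therefore has codimension at least $(n-p+1)|\lambda|\ge(n-p+1)(\mu+1)$. For each $\Gamma$ in this orbit, its range modulo $t^\mu$ has codimension
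\[
(n-p)\mu+\sum_j\min\{\lambda_j,\mu\}\ge(n-p+1)\mu .
\]
Hence $\mathcal K$ has codimension at least $(2\mu+1)(n-p+1)$.

Fix $(\gamma,u)$ with $\dot\gamma(0)\ne0$. The affine map
\[
(f,E,G)\mapsto\bigl(G(\gamma),\ \dot\gamma-f(\gamma)-E(\gamma)u\bigr)
\]
into the ambient space of $\mathcal K$ is onto by (O). So the preimage of $\mathcal K$ has the same codimension as $\mathcal K$. The pairs $(\gamma,u)$ depend on $\mu(n+m)$ parameters. The union of these preimages thus has codimension at least
\[
(2\mu+1)(n-p+1)-\mu(n+m)=n-p+1+\mu b\ge n+1 . \qedhere
\]
\end{proof}

Define
\[
\mathscr G=\{\Sigma:\ j\Sigma(x)\notin\overline{\mathcal B}\text{ for all }x\in\Omega\}.
\]
This set is open, since $\Omega$ is compact. If $P\in\mathcal J$ and $\Sigma+P\notin\mathscr G$, then $P=(J-j\Sigma(x))(\cdot-x)$ for some $x\in\Omega$ and $J\in\overline{\mathcal B}$. These $P$ lie in smooth images of finitely many manifolds of dimension at most $n+\dim\mathcal B<\dim\mathcal J$, so they form a null set. Thus $\mathscr G$ contains almost every system and is dense.

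Let $\Sigma\in\mathscr G$ and $a\in\mathcal A$. If $\Phi_0(a)=\dots=\Phi_\mu(a)=0$, the Taylor polynomial of $x_a-x_0$ solves \eqref{eq:deg} for $j\Sigma(x_0)$, which is impossible. So $k^*\le\mu$. Also,
\begin{equation}\label{eq:moving}
\Phi_0(a)=0\ \Longrightarrow\ \dot x_a(0)\ne0,
\end{equation}
since otherwise $\gamma=0$ and constant inputs would solve \eqref{eq:deg}.

\subsection{An Escape Estimate for Measurable Inputs}\label{ap:escape}

The next lemma passes from analytic to measurable inputs. Its descending sequence of sets is modeled on the geometric reduction of differential-algebraic equations~\cite{rr} and on tangency conditions in viability theory~\cite{aubin}. We use limits of secants so that each step can be made quantitative.

\begin{lemma}\label{lem:escape}
Consider $\dot z=h(z)+B(z)v$, where $h,B$ are polynomial and $v$ takes values in a compact box $V$. Let $Z_0\subset Q$ be compact semialgebraic sets. Let $A$ be a closed semialgebraic set that contains every analytic solution, with analytic control, lying in $Z_0$. Then there is $N_0$ with the following property. For each $r\in(0,1]$ there is $c>0$ such that every solution in $Q$ on $[t-T,t]$, with $T\le1$, measurable control and $\dist(z(t),A)\ge r$, satisfies
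\[
\max_{[t-T,t]}\dist(z,Z_0)\ge cT^{N_0}.
\]
\end{lemma}
\begin{proof}
Write $F(z)=h(z)+B(z)V$, and let $\bar w$ exceed by one the largest norm of a vector in $F(z)$, $z\in Q$. For a compact semialgebraic $Z\subset Z_0$, let $Y(Z)$ be the closure of
\[
\{(z,w,\tau):\ z\in Z,\ z-\tau w\in Z,\ 0<\tau\le1,\ \|w\|\le\bar w\}.
\]
Put $Z'=\{z:(z,w,0)\in Y(Z)\text{ for some }w\in F(z)\}$. This is a compact semialgebraic subset of $Z$. Define $Z_{j+1}=Z_j'$.

\emph{Step 1: termination.} We claim that $\dim(Z'\setminus A)<\dim(Z\setminus A)$ whenever $Z\setminus A\ne\emptyset$. Suppose the dimensions are equal. Partition $Z$ as in (F1), compatibly with $Z'$ and $A$. Take a piece of $Z'\setminus A$ of that dimension and remove the closures of all other pieces. What remains is a nonempty analytic manifold $\mathcal M\subset Z'\setminus A$ that is open in $Z$.

At a point $z\in\mathcal M$, every limit of secants of $Z$ is tangent to $\mathcal M$. Hence some $v\in V$ makes $h(z)+B(z)v$ tangent to $\mathcal M$. By (F1), $v$ can be chosen analytically on a nonempty open subset of $\mathcal M$. An integral curve of the resulting vector field is an analytic solution in $Z_0\setminus A$; it is constant if $\dim\mathcal M=0$. This contradicts the hypothesis on $A$ and proves the claim. Consequently $Z_K\subset A$, where $K$ is one plus the dimension of the ambient space.

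\emph{Step 2: a quantitative step.} On the compact set $Y(Z_j)$, the function $\tau+\dist(w,F(z))$ vanishes only when $z\in Z_{j+1}$. By (F2),
\begin{equation}\label{eq:loj}
\dist(z,Z_{j+1})\le C\bigl(\tau+\dist(w,F(z))\bigr)^{\rho_j}\quad\text{on }Y(Z_j).
\end{equation}
Suppose a solution is within $\tau^2$ of $Z_j$ at both times $t'$ and $t'-\tau$, where $\tau$ is small. Let $z_1,z_2\in Z_j$ be corresponding nearest points, and put $w=(z_1-z_2)/\tau$. The average of the control over $[t'-\tau,t']$ lies in $V$, so $\dist(w,F(z_1))\le C\tau$. In particular $(z_1,w,\tau)\in Y(Z_j)$, and \eqref{eq:loj} applies. Hence there are $\rho,\tau_*\in(0,1)$ such that, for all $j<K$ and $0<\tau\le\tau_*$,
\begin{equation}\label{eq:step}
\max\{\dist(z(t'),Z_j),\dist(z(t'-\tau),Z_j)\}\le\tau^2
\ \Longrightarrow\ \dist(z(t'),Z_{j+1})\le\tau^{2\rho}.
\end{equation}

\emph{Step 3: iteration.} Choose $0<\theta\le\min\{\tau_*,1/K\}$ with $\theta^2<r$. Put $\tau_j=(\theta T)^{\rho^{\,j-K}}$, so that $\tau_{j+1}=\tau_j^\rho$ and $\tau_j\le\theta T$ for $j\le K$. Suppose $\dist(z,Z_0)\le\tau_0^2$ on the whole window. By \eqref{eq:step} and induction, $\dist(z,Z_j)\le\tau_j^2$ on $[t-T+j\theta T,t]$. Thus $\dist(z(t),Z_K)\le\theta^2<r$, contradicting $Z_K\subset A$. The lemma follows with $N_0=2\rho^{-K}$.
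\end{proof}

\subsection{Proof of Theorem~\ref{th:1}}\label{ap:1}

\emph{Part (a).} It remains to prove \eqref{eq:pe} for $\Sigma\in\mathscr G$. Replacing $(E,G)$ by $(RE,RG)$ rescales the inputs, and multiplying $\Sigma$ by a positive constant rescales time. Both operations preserve $\mathcal B$. We may therefore assume that $R=1$ and that all entries of $\partial^\beta\Sigma$, $|\beta|\le\mu+1$, are bounded by one on $\Omega$.

Use the coordinates $z_\beta=\partial^\beta J(0)$, $|\beta|\le\mu$, on $\mathcal J$, and write $z_0=(z_0^f,z_0^E,z_0^G)$. Put $\xi=z_0^f+z_0^Eu+z_0^Gd$. Along any trajectory, $z(\tau)=j\Sigma(x(\tau))$ solves
\begin{equation}\label{eq:univ}
\dot z_\beta=\sum_{i=1}^nz_{\beta+\mathbf e_i}\,\xi_i\quad(|\beta|<\mu),\qquad
\dot z_\beta=w_\beta\quad(|\beta|=\mu),
\end{equation}
where the entries of $w_\beta$ are bounded by $n(1+m+p)$. Regard \eqref{eq:univ} as a polynomial control-affine system with control $(u,d,w)$ in a box. This system depends only on $n,m,p$. Let $Q$ be the unit cube in $\mathcal J$ and $Z_0=\{z\in Q:\Delta(z_0^G)=0\}$.

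We check that $A=\overline{\mathcal B}$ satisfies the hypothesis of Lemma~\ref{lem:escape}. Take an analytic solution of \eqref{eq:univ} in $Z_0$, with analytic control, and call any chosen time $0$. Let $J=z(0)$ and $\gamma(t)=\int_0^t\xi$. We have
\[
z_\beta(t)-\partial^\beta J(\gamma(t))=O(t^{\mu+1-|\beta|}).
\]
For $|\beta|=\mu$ this holds because $\partial^\beta J$ is constant. For smaller $|\beta|$ it follows by downward induction, since the difference vanishes at $0$ and has derivative $\sum_i(z_{\beta+\mathbf e_i}-\partial^{\beta+\mathbf e_i}J(\gamma))\xi_i$. The case $\beta=0$ shows that the Taylor polynomials of $\gamma,u,d$ solve \eqref{eq:deg}. So $J\in\mathcal B$, as required.

The compact set $j\Sigma(\Omega)$ has positive distance from $A$. Lemma~\ref{lem:escape} gives $\max_{\mathcal I}\dist(z,Z_0)\ge cT^{N_0}$. By (F2), $\dist(z,Z_0)\le C\|\Delta(z_0^G)\|^{\rho}$ on $Q$. Hence $H\ge cT^N$, where $N\ge1$ depends only on $n,m,p$.

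Since $\delta$ is uniformly Lipschitz, $\|\delta\|\ge H/2$ on a subinterval of length at least $cT^N$. Also, $\|\Delta(G)\|$ is the product of the singular values of $G$, so $\sigma_{\min}(G)\ge c\|\Delta(G)\|$ on $\Omega$. Integration over the subinterval gives the second bound in \eqref{eq:pe}.

\emph{Part (b).} The following notation will be used again in Appendix~\ref{ap:3}. Put $r=p-1$ and $\ell=r+m$, so that $n-r=\ell+b$. Split $d=(d',d_p)$ and $G=[G',g]$, where $g$ is the last column, and let $v'=(d',u)\in\R^\ell$. If the upper left $r\times r$ block of $G(x)$ is invertible, there is a unique vector $e(x)$ with last entry one such that
\begin{equation}\label{eq:schur}
G(x)e(x)=(0_r,\phi(x)),\qquad\phi(x)\in\R^{n-r}.
\end{equation}
Both $e$ and $\phi$ depend smoothly on $G(x)$.

Now $b\le0$, so $n-r\le\ell$. Take the model with $f(x)=-x$ and $g(x)=(0_r,x_1,\dots,x_{n-r})$, and with $[G',E]$ having ones on its main diagonal and zeros elsewhere. Consider
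\[
\Psi(x,v')=\bigl(f(x)+[G'(x),E(x)]v',\ \phi(x)\bigr).
\]
For the model, $\Psi$ is linear. It is onto because the first $n-r$ rows of $[G',E]$ are independent. By (F3), for every nearby system $\Psi$ has a zero near the origin. With $d_p=0$, this zero is an equilibrium at which $Ge=0$.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:2}}\label{ap:2}

\begin{lemma}\label{lem:smooth}
If $k^*\le k\le\min\{\mu,s+1\}$, then on every window of length $T\le1$ of a trajectory of class $s$,
\[
H\ge cT^k,\qquad\|\dot\delta\|_\infty\le CH/T .
\]
\end{lemma}
\begin{proof}
The case $k=0$ is immediate, so let $k\ge1$. The derivatives of $\delta$ up to order $k$ are uniformly bounded. Let $\omega$ be a fixed smooth probability density supported in $(-1,0)$, and put $\omega_T(\tau)=T^{-1}\omega((\tau-t)/T)$. The jet
\[
a=\Bigl(x(t),v(t),\dots,v^{(k-2)}(t),\int\omega_Tv^{(k-1)},0,\dots,0\Bigr)
\]
is admissible by convexity. For $j<k$ we have $\Phi_j(a)=\delta^{(j)}(t)$, whose norm is at most $C(HT^{-k}+T)$ by (F5).

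The function $\Phi_k$ is affine in $v_{k-1}$, and its other arguments vary by $O(T)$ on the window. Therefore $\Phi_k(a)=\int\omega_T\delta^{(k)}+O(T)$. After $k$ integrations by parts, this too is $O(HT^{-k}+T)$.

On the other hand, $\max_{j\le k}\|\Phi_j\|\ge c$ on the compact set $\mathcal A$. So $H\ge cT^k$ for small $T$, and for all $T\le1$ by monotonicity of $H$. Finally, (F5) gives $\|\dot\delta\|_\infty\le C(H/T+T^{k-1})\le CH/T$.
\end{proof}

In both parts of the theorem, $x$ is uniformly bounded in $W^{q,\infty}$. The cells have length between $\eps^{1/q}/2$ and $\eps^{1/q}$. Put $\bar\nu=\bar x-x$. Comparison with the Taylor polynomial of $x$ of degree $q-1$ on each cell gives
\begin{equation}\label{eq:interp}
\|\bar\nu\|_\infty\le C\eps,\qquad\|\dot{\bar\nu}\|_\infty\le C\eps^{1-1/q}\le CT^{q-1}.
\end{equation}
In particular, $\bar x$ is uniformly Lipschitz. Moreover $\zeta=Ld+\dot{\bar\nu}+\varrho$ with $\|\varrho\|_\infty\le C\eps$.

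Let $\Theta\varphi$ be the Taylor polynomial of $d$ at $t$ of degree $s-1$. Then $\Theta\varphi(t)=d(t)$ and $\|d-\Theta\varphi\|_\infty\le CT^s$. Since $ML=DI$,
\begin{equation}\label{eq:err}
X-\Theta S=\int_{\mathcal I}D(d-\Theta\varphi)\varphi^\top+\int_{\mathcal I}M(\dot{\bar\nu}+\varrho)\varphi^\top .
\end{equation}
When $S$ is invertible, the estimation error is $(X-\Theta S)S^{-1}\varphi(t)$. Integration by parts bounds the last integral in \eqref{eq:err} by
\begin{equation}\label{eq:noise}
C\eps\bigl(\|M\|_\infty+T\|\dot M\|_\infty\bigr).
\end{equation}
Let $\bar\delta=\Delta(L)$, so that $D=\|\bar\delta\|^2$. In both parts, the choice of $T$ and the lower bound on $H$ give $\|\bar\delta-\delta\|_\infty\le C\eps\le H/4$ for small $\eps$.

\emph{Part (a).} Here $\varphi=1$ and $S$ is a scalar. As in Appendix~\ref{ap:1}, $\|\bar\delta\|\ge H/2$ on a subinterval of length at least $cT^N$. Thus $S\ge cT^{3N}$. The first integral in \eqref{eq:err} has norm at most $RTS$, and \eqref{eq:noise} is at most $C\eps$. The error is at most $C(T+\eps T^{-3N})$, which is the claimed bound.

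\emph{Part (b).} Lemma~\ref{lem:smooth} and \eqref{eq:interp} give
\[
\|\bar\delta\|_\infty\le2H,\qquad\|\dot{\bar\delta}\|_\infty\le C(H/T+T^{q-1})\le CH/T .
\]
Hence $\|\bar\delta\|\ge H/2$ on a subinterval of length $cT$. On subintervals of $[-1,0]$ of a fixed length, the $L^2$ norm of a polynomial of degree less than $s$ uniformly dominates its coefficients. It follows that $S\succeq cTH^2I$.

Let $\Pi_J$ select a set $J$ of $p$ rows. Differentiating the Cauchy--Binet identity $\det(L^\top L)=\sum_J\det(\Pi_JL)^2$ with respect to $L$ gives
\[
M=\sum_J\det(\Pi_JL)\,\adj(\Pi_JL)\,\Pi_J .
\]
The factors $\adj(\Pi_JL)$ are uniformly bounded and Lipschitz. So $\|M\|_\infty\le CH$ and $\|\dot M\|_\infty\le CH/T$. By \eqref{eq:err} and \eqref{eq:noise}, $\|X-\Theta S\|\le C(T^{s+1}H^2+\eps H)$. Therefore
\[
\|\hat d(t)-d(t)\|\le C\Bigl(T^s+\frac{\eps}{TH}\Bigr)\le C\bigl(T^s+\eps T^{-k-1}\bigr)\le C\eps^{s/(s+k+1)} .
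\]
This proves the theorem.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:3}}\label{ap:3}

The upper bound is Theorem~\ref{th:2}(b) with $k=k^*$. The lower bound uses the standard two-point argument, in the following form.

\begin{lemma}\label{lem:lower}
Suppose $a$ lies in the interior of $\mathcal A$, and a smooth curve $e$ with $e(0)\ne0$ satisfies $G(x_a(\tau))e(\tau)=O(|\tau|^k)$. Then $\mathcal E_s(\eps)\ge c\eps^{s/(s+k+1)}$ for all sufficiently short records, every $s\ge1$ and all small $\eps$.
\end{lemma}
\begin{proof}
For small $T_0$, the solution $x=x_a$ stays in the interior of $\Omega$ on $[-T_0,0]$. Its polynomial inputs and all their derivatives have norm strictly less than $R$ there. Fix a smooth function $\chi$ that vanishes on $(-\infty,-1]$ and has $\chi(0)=1$. For $T\le T_0$, put
\[
\tilde d(\tau)=d(\tau)+\theta T^s\chi(\tau/T)e(\tau).
\]
For a small $\theta>0$ independent of $T$, this disturbance obeys the bounds of class $s$. Let $\tilde x$ be the solution with inputs $(u,\tilde d)$ that equals $x$ up to time $-T$. We have $\|G(x)(\tilde d-d)\|\le CT^{s+k}$, so Gr\"onwall's inequality gives $\|\tilde x-x\|_\infty\le C_1T^{s+k+1}$. In particular, $\tilde x$ stays in $\Omega$ for small $T$.

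Choose $T$ so that $C_1T^{s+k+1}=\eps$. Both trajectories can then produce the record $(y,u)=(x,u)$. On one of them, any estimator has error at least $\theta T^s\|e(0)\|/2$.
\end{proof}

\emph{Part (a).} If $k^*=0$, Lemma~\ref{lem:lower} applies to any interior jet and any constant $e\neq0$. Suppose $k^*\ge1$. A jet of maximal contact order might lie on the boundary of $\mathcal A$, or at a point where the rank drops by more than one. We show that, for almost every system, it can be replaced by an interior jet at which the rank drops by exactly one.

Fix $\Sigma$. For $P\in\mathcal J$, let $\Gamma(P,a)\in\mathbb T^{n\times p}$ be the Taylor polynomial of the gain of $\Sigma+P$ along its solution $x_a$. This map is a submersion in $P$ wherever $\dot x_a(0)\ne0$. Indeed, given $\Gamma_1\in\mathbb T^{n\times p}$, (O) provides polynomials $G_1,f_1$ of degree at most $\mu$ with
\[
G_1(x_a)=\Gamma_1,\qquad f_1(x_a)=-\Gamma_1d\pmod{t^{\mu+1}}.
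\]
Adding $\theta(f_1,0,G_1)$ to $P$ leaves $x_a$ unchanged modulo $t^{\mu+1}$, and so it adds $\theta\Gamma_1$ to $\Gamma$.

The set $\mathcal A$ is a finite union of faces, each a product of open balls and spheres. By (F4), for almost every $P$ the restriction of $\Gamma(P,\cdot)$ to each face is transversal to every Smith orbit wherever $\dot x_a(0)\ne0$. Fix such a $P$ with $\Sigma+P\in\mathscr G$, and drop $P$ from the notation.

Let $a^*$ have contact order $k^*$, and let $\mathcal F$ be its face. The Smith exponents of $\Gamma(a^*)$ sum to $k^*$. By \eqref{eq:moving} and transversality, the map
\[
(a,U,V)\mapsto U\Gamma(a)V,\qquad a\in\mathcal F,
\]
is a submersion at $(a^*,I,I)$. By (F3), for small $\theta>0$ the map $(a,U,V)\mapsto U\Gamma((1-\theta)a)V$ covers a neighborhood of $\Gamma(a^*)$.

This neighborhood contains a matrix with exponents $(0,\dots,0,k^*)$. To obtain one, add small nonzero constants on the superdiagonal of the Smith form of $\Gamma(a^*)$. The upper $p\times p$ block still has determinant $t^{k^*}$, and its rank at $t=0$ is now $p-1$.

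Thus there is an interior jet $a'=(1-\theta)a$ for which $\Gamma(a')$ has exponents $(0,\dots,0,k^*)$. Its Smith form supplies a polynomial curve $e$ with $e(0)\ne0$ and $\Gamma(a')e=0$ modulo $t^{k^*}$. Lemma~\ref{lem:lower} gives the lower bound.

\emph{Part (b).} For $k=0$, take a neighborhood of a system with constant gain of full rank. Now let $1\le k\le\mu$, and use the notation of \eqref{eq:schur}. Since $n-\ell=p-1+b\ge\mu b$, we can write
\[
x=(\xi,\eta^1,\dots,\eta^k,\eta'),\qquad\xi\in\R^\ell,\quad\eta^j\in\R^b .
\]
Define a model system by
\[
f=(0_\ell,\eta^2,\dots,\eta^k,\mathbf 1,0),\qquad
[G',E]=\begin{bmatrix}I_\ell\\0\end{bmatrix},\qquad
g=(0_r,\xi,\eta^1),
\]
where $\mathbf 1\in\R^b$ has all entries one. For this model $\phi=(\xi,\eta^1)$, and the nonzero maximal minors of $G$ are the entries of $\phi$, up to sign.

If $\phi(x_a(t))=O(t^k)$, then the term $g\,d_p$ in the dynamics is $O(t^k)$. The $k$th derivative of $\eta^1$ at zero is then $\mathbf 1$. So $\Phi_0,\dots,\Phi_k$ have no common zero on $\mathcal A$. By compactness, $k^*\le k$ for all nearby systems.

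Next set $d_p=0$, and consider the map
\[
\Psi(x_0,v'_0,\dots,v'_{k-2})=\Bigl(\frac{\mathrm d^j}{\mathrm dt^j}\phi(x_a(t))\Big|_{t=0}\Bigr)_{0\le j<k},
\]
with all other entries of the jet set to zero. For the model, its components are $(\xi_0,\eta_0^1)$ and $(v'_{j-1},\eta_0^{j+1})$ for $1\le j<k$. It is therefore linear and onto. By (F3), for every nearby system $\Psi$ has a zero near the origin, which is an interior jet $a$.

By \eqref{eq:schur}, $G(x_a(t))e(x_a(t))=O(t^k)$. Replacing the last column of $G$ by $Ge$ does not change the maximal minors, so $a$ has contact order at least $k$. Hence $k^*=k$ on a neighborhood of the model. Lemma~\ref{lem:lower} and Theorem~\ref{th:2}(b) give the two bounds there.\hfill$\square$

\end{document}
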